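# COUPLING THRESHOLDS FOR THE GLOBAL CONVERGENCE OF MSPIN WITH EXACT AND APPROXIMATE JACOBIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative Schwarz preconditioned inexact Newton (MSPIN) algorithm can be run with the exact Jacobian of the preconditioned function or with an approximation evaluated at a single point. This paper compares their global behavior, with exact subproblem solves, on $C^1$ systems of $N$ fields. Each field carries its own strongly monotone operator, of modulus one and arbitrary stiffness, and the coupling has Lipschitz constant $q<1$. With the exact Jacobian, MSPIN converges from every initial guess on every such system if and only if $q<1/\sqrt N$. For $q>1/\sqrt N$ it can be trapped near a spurious minimizer of its merit function, even on a strongly convex problem. With the approximate Jacobian, and sufficiently small forcing terms and line search parameter, it converges globally if $q<1/(7+\frac3\pi\ln N)$, and the threshold is asymptotic to $\pi/(3\ln N)$. For $N\ge140$, the approximate Jacobian is therefore more robust in the worst case than the exact one.

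**Key words.** nonlinear equations, nonlinear preconditioning, multiplicative Schwarz, global convergence, triangular truncation

**AMS subject classifications.** 65H10, 65H20, 65N55

## 1. Introduction

Nonlinear preconditioning is intended to help Newton's method far from a solution. It replaces a system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n,\tag{1.1}$$

by an equivalent system $\mathcal F(x)=0$ built from the solutions of smaller subproblems. An inexact Newton method with backtracking (INB) [6] is then applied to $\mathcal F$. In the additive method ASPIN of Cai and Keyes [4], the subproblems are independent. In the MSPIN algorithm of Liu and Keyes [8], the unknowns are divided into $N$ fields, and $\mathcal F(x)$ is the correction made by one nonlinear Gauss–Seidel sweep.

The exact Jacobian of $\mathcal F$ takes its $i$th block row from the point that the sweep has reached after $i$ solves. For convenience of implementation, the algorithm in [9] takes all rows from one point. It is natural to expect that this can only do harm. In the additive setting, Dolean et al. [5] recommend the exact Jacobian, since it is inexpensive and the approximation may slow Newton's method down. We ask how the choice affects global convergence.

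The convergence theorems of An [1] for ASPIN and of Liu and Keyes [9] for MSPIN are local, and a global analysis is described in [9] as apparently out of reach. McCoid and Gander [11] point out the lack of a priori criteria and exhibit cycles for Newton's method preconditioned by alternating Schwarz. Brenner [3] proves global monotone convergence of preconditioned Newton iterations for mildly nonlinear systems under concavity and M-matrix hypotheses. We know of no earlier work that determines a global convergence threshold for either version of MSPIN.

In this paper, $F$ is the sum of a fieldwise strongly monotone operator of modulus one and a coupling with Lipschitz constant $q<1$, and the subproblems are solved exactly. Unpreconditioned INB converges globally on all such systems. Let $q_N$ and $\hat q_N$ be the suprema of the values of $q$ for which MSPIN, with suitable parameters, does the same with the exact and the approximate Jacobian, respectively. It is shown that

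$$q_N=\frac1{\sqrt N},\qquad \hat q_N\ge\frac1{7+\frac3\pi\ln N},\qquad \lim_{N\to\infty}\hat q_N\ln N=\frac\pi3.\tag{1.2}$$

Thus, at a fixed small coupling strength, the exact Jacobian is guaranteed to work for about $q^{-2}$ fields. The approximate Jacobian is guaranteed to work for exponentially many in $1/q$. The reason is that $\mathcal F(x)$ can be a good estimate of the error at points where its derivative carries no useful information.

The logarithm comes from triangular truncation. For matrices, its order is due to Kwapień and Pełczyński [7], and the constant $1/\pi$ is found in [2, 10]. Oswald [13] applied it to SOR, and Sun and Hong [16] applied it to block coordinate descent on quadratics. We need a version for Lipschitz maps, for which the direct estimate gives a factor $\sqrt N$ (compare [15]). We prove one by averaging over roots of unity, in the spirit of [10].

Section 2 describes the algorithm and derives a global error bound. Sections 3 and 4 treat the exact and the approximate Jacobian, and section 5 concludes. Appendix A exhibits the first threshold on an elementary system in two unknowns.

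## 2. MSPIN

The unknowns and the equations are split in the same way into $N\ge2$ fields, $x=[u_1,\dots,u_N]^T$. Let $E_i$ be the orthogonal projector onto the $i$th field, and put $P_i=E_1+\dots+E_i$, $P_0=0$, and $J=F'$. All norms are Euclidean or spectral.

**Assumption 2.1.** $F=D-\Psi$, where $D$ and $\Psi$ are continuously differentiable on $\mathbb R^n$ and, for all $x$ and $h$,

(i) $D(x)=[D_1(u_1),\dots,D_N(u_N)]^T$ and $h^TD'(x)h\ge\|h\|^2$;

(ii) $\|\Psi'(x)\|\le q<1$.

We write $\mathcal C(N,q)$ for the class of these systems, with fields of any dimensions. No upper bound is imposed on $D'$, so each field may be arbitrarily stiff. The class contains, for example, the gradients of $C^2$ functions whose Hessians have eigenvalues in $[1-q,1+q]$. Multiplying $F$ by a positive constant does not change MSPIN. Hence strongly convex problems with condition number $\kappa$ correspond to $q=(\kappa-1)/(\kappa+1)$.

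Assumption 2.1 gives

$$(F(x)-F(y))^T(x-y)\ge(1-q)\|x-y\|^2.\tag{2.1}$$

A continuous map with this property has exactly one root $x^*$ [12]. The same applies to each field equation when the other fields are frozen. Thus the preconditioned function $\mathcal F$ is uniquely defined on $\mathbb R^n$ by

$$E_iF(y_i)=0,\qquad y_i=x-P_i\mathcal F(x),\qquad i=1,\dots,N.\tag{2.2}$$

We call the $y_i$ the sweep points. By the implicit function theorem, $\mathcal F$ is as smooth as $F$. Differentiating (2.2) gives the exact Jacobian

$$\mathcal J(x)=\mathcal L^{-1}M,\qquad M=\sum_{i=1}^NE_iJ(y_i),\qquad \mathcal L=\sum_{i=1}^NE_iJ(y_i)P_i,\tag{2.3}$$

where $\mathcal L$ is the block lower triangular part of $M$. The approximate Jacobian of [9, (2.35)] is

$$\hat{\mathcal J}(x)=L(\bar x)^{-1}J(\bar x),\qquad \bar x=y_{N-1},\tag{2.4}$$

where $L$ is the block lower triangular part of $J$.

### 2.1. Some properties

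Throughout, we set

$$\tau_N=2+\frac1\pi\ln N,\qquad s=\frac{\tau_Nq}{1-q}.$$

**Lemma 2.2.** *Let $\Psi$ have Lipschitz constant $q$, let $x,r\in\mathbb R^n$, and put $z_i=\Psi(x-P_ir)$. Then*

$$\Big\|\sum_{i=1}^NE_i(z_N-z_i)\Big\|\le\tau_Nq\|r\|.$$

*Proof.* We may rescale $\Psi$ so that $q\|r\|=1$. The numbers $\omega_l=q^2\|E_lr\|^2$ then sum to one, and

$$\|z_j-z_i\|^2\le\sum_{i<l\le j}\omega_l,\qquad 0\le i<j\le N.\tag{2.5}$$

Let $\langle\cdot\rangle$ denote the average over the $2N$ roots of $\zeta^{2N}=-1$. Thus $\langle\zeta^l\rangle=0$ unless $2N$ divides $l$. Define

$$\Delta(\zeta)=\sum_{j=1}^N(z_j-z_{j-1})\zeta^j,\qquad U(\zeta)=\sum_{i=1}^N\zeta^{-i}E_i,\qquad \Gamma_k(\zeta)=\sum_{l=0}^{k-1}\zeta^l.$$

For $|l|<N$, the average $\langle\zeta^l\Gamma_{2N}\rangle$ equals $1$ if $l\le0$ and $-1$ if $l\ge1$. Hence

$$\sum_iE_i(z_N-z_i)=\sum_{i<j}E_i(z_j-z_{j-1})=\tfrac12(z_N-z_0)-\tfrac12\langle\Gamma_{2N}U\Delta\rangle.$$

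At each root, $U$ is unitary and $|\Gamma_{2N}|=2/|\zeta-1|$. The Fourier series $|\sin t|=\frac8\pi\sum_{k\ge1}\sin^2(kt)/(4k^2-1)$ gives

$$\frac1{|\zeta-1|}=\frac4\pi\sum_{k\ge1}\frac{|\Gamma_k(\zeta)|^2}{4k^2-1}.$$

Therefore

$$\Big\|\sum_iE_i(z_N-z_i)\Big\|\le\frac12+\frac4\pi\sum_{k\ge1}\frac{\langle|\Gamma_k|^2\|\Delta\|\rangle}{4k^2-1}.\tag{2.6}$$

The coefficients of $\Gamma_k\Delta$ are $z_{\min(l,N)}-z_{\max(l-k,0)}$ for $1\le l\le N+k-1$. When (2.5) is applied to them, each weight occurs $k$ times, so their squared norms sum to at most $k$.

For $k\le N$, the exponents are distinct modulo $2N$. Hence $\langle|\Gamma_k|^2\|\Delta\|^2\rangle\le k$ and $\langle|\Gamma_k|^2\rangle=k$. The Cauchy–Schwarz inequality gives $\langle|\Gamma_k|^2\|\Delta\|\rangle\le k$.

For $k=2N$, each residue class contains at most two exponents. Hence $\langle|\Gamma_{2N}|^2\|\Delta\|^2\rangle\le4N$ and $\langle|\Gamma_{2N}|^2\rangle=2N$. Since $|\Gamma_k|\le|\Gamma_{2N}|$ at every root, we obtain $\langle|\Gamma_k|^2\|\Delta\|\rangle\le\sqrt8N$ for all $k$.

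Finally, $4k/(4k^2-1)\le\ln\frac k{k-1}$ for $k\ge2$, and $\sum_{k>N}(4k^2-1)^{-1}=1/(4N+2)$. The right side of (2.6) is thus at most $\frac12+\frac1\pi(\frac43+\ln N+\sqrt8)<\tau_N$. □

**Lemma 2.3.** *Under Assumption 2.1, for all $x$ and $h$,*

$$\|x-x^*-\mathcal F(x)\|\le s\|\mathcal F(x)\|,\tag{2.7}$$

$$\|h-\hat{\mathcal J}(x)h\|\le s\|\hat{\mathcal J}(x)h\|.\tag{2.8}$$

*Proof.* The points $y_i$ and $y_N$ have the same $i$th field, so $E_iD(y_N)=E_iD(y_i)$. By (2.2),

$$E_iF(y_N)=E_i(\Psi(y_i)-\Psi(y_N)).$$

Lemma 2.2 gives $\|F(y_N)\|\le\tau_Nq\|\mathcal F(x)\|$, and (2.1) gives $(1-q)\|y_N-x^*\|\le\|F(y_N)\|$. Since $y_N=x-\mathcal F(x)$, this proves (2.7).

The linear system $h\mapsto J(\bar x)h$ also belongs to $\mathcal C(N,q)$. Its root is zero, and its preconditioned function is $\hat{\mathcal J}(x)h$. Applying (2.7) to it yields (2.8). □

In particular, $x^*$ is the only root of $\mathcal F$, and $\hat{\mathcal J}(x)$ is always invertible. Moreover, the merit function $f(x)=\frac12\|\mathcal F(x)\|^2$ has compact sublevel sets.

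### 2.2. The MSPIN algorithm

With $\mathcal B=\hat{\mathcal J}$, the following is Algorithm 2.1 of [9]. With $\mathcal B=\mathcal J$, it is INB applied to $\mathcal F$.

> **Algorithm 2.1. MSPIN.**
>
> Given $x^{(0)}$, $\alpha,\eta_{\max}\in(0,1)$, and $0<\theta_{\min}<\theta_{\max}<1$, do the following at $x=x^{(k)}$ for $k=0,1,\dots$.
>
> 1. Compute $\mathcal F(x)$ from (2.2), and stop if it vanishes.
> 2. Find $d$ such that $\|\mathcal F(x)-\mathcal B(x)d\|\le\eta_k\|\mathcal F(x)\|$, where $0\le\eta_k\le\eta_{\max}$.
> 3. Set $\lambda=1$. While $f(x-\lambda d)>f(x)-\alpha\lambda\mathcal F(x)^T\mathcal B(x)d$, multiply $\lambda$ by some $\theta\in[\theta_{\min},\theta_{\max}]$.
> 4. Set $x^{(k+1)}=x-\lambda d$.

A direction allowed in step 2 is called *admissible*. It satisfies

$$(1-\eta_{\max})\|\mathcal F\|^2\le\mathcal F^T\mathcal Bd\le2\|\mathcal F\|^2.\tag{2.9}$$

The algorithm *breaks down* if no admissible direction exists or if step 3 does not terminate. It *converges globally* if, for every initial guess and all allowed choices, it does not break down and the iterates reach or tend to $x^*$.

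We define $q_N$ as the supremum of those $q$ for which some pair $\alpha,\eta_{\max}$ gives global convergence on every system in $\mathcal C(N,q)$ with $\mathcal B=\mathcal J$. We define $\hat q_N$ in the same way with $\mathcal B=\hat{\mathcal J}$.

The next lemma is the usual backtracking argument; compare [6].

**Lemma 2.4.** *Let Assumption 2.1 hold, and let $\mathcal B(x)$ be invertible for every $x$. Suppose that, for some $c>0$,*

$$\mathcal F^T\mathcal Jd-\alpha\mathcal F^T\mathcal Bd\ge c\|\mathcal F\|^2\tag{2.10}$$

*at every $x$ and for every admissible $d$. Then Algorithm 2.1 converges globally.*

*Proof.* The iterates lie in the compact set $\Lambda=\{f\le f(x^{(0)})\}$, on which admissible directions are bounded. Fix $\varepsilon>0$. The gradient $\nabla f=\mathcal J^T\mathcal F$ is uniformly continuous on bounded sets. Hence there is $\lambda_\varepsilon\in(0,1]$ such that

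$$f(x-\lambda d)\le f(x)-\lambda\mathcal F^T\mathcal Jd+c\varepsilon^2\lambda$$

for $x\in\Lambda$, admissible $d$, and $0<\lambda\le\lambda_\varepsilon$.

If $\|\mathcal F(x)\|\ge\varepsilon$, then (2.10) shows that all such $\lambda$ are accepted. Step 3 therefore terminates, and $f$ decreases by at least $\alpha\theta_{\min}\lambda_\varepsilon(1-\eta_{\max})\varepsilon^2$. This can happen only finitely often. Hence $\mathcal F(x^{(k)})\to0$, and (2.7) gives $x^{(k)}\to x^*$. □

By (2.1), the same argument proves that INB applied to $F$ converges globally for every $q<1$. All failures below are therefore introduced by the preconditioner.

## 3. Global convergence with the exact Jacobian

In this section $\mathcal B=\mathcal J$. We first give the sufficient condition and then show that it cannot be relaxed.

**Theorem 3.1.** *Let Assumption 2.1 hold with $q<1/\sqrt N$. Then Algorithm 2.1 converges globally for all $\alpha,\eta_{\max}\in(0,1)$.*

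*Proof.* Suppose that $Mh=0$. Then

$$\|E_ih\|\le\|E_iD'(y_i)h\|=\|E_i\Psi'(y_i)h\|\le q\|h\|,\qquad i=1,\dots,N.$$

Summing the squares gives $\|h\|^2\le Nq^2\|h\|^2$, so $h=0$. Thus $\mathcal J$ is invertible. By (2.9), condition (2.10) holds with $c=(1-\alpha)(1-\eta_{\max})$. □

*Remark 3.2.* Let $Z_{ij}=1$ if $E_i\Psi$ depends on $u_j$, and $Z_{ij}=0$ otherwise. The same proof gives $\|E_ih\|^2\le q^2\sum_jZ_{ij}\|E_jh\|^2$. Hence $N$ may be replaced in Theorem 3.1 by the spectral radius of $Z$. The decay of $q_N$ concerns fields that interact with many others.

For the counterexamples, let $e_j$ be the unit vectors of $\mathbb R^N$, and let $\mathbf 1$ be the vector of ones. Put $M_0=I-\mathbf 1\mathbf 1^T/N$, and let $L_0$ be its lower triangular part. Set

$$r=NL_0^T\mathbf 1=[0,1,\dots,N-1]^T.$$

Let $\beta_j$ be obtained from $r$ by replacing its first $j$ entries by zero. The points $\beta_1,\dots,\beta_N$ are at distance at least one from each other, and $\beta_N=0$.

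**Proposition 3.3.** *There is a $C^\infty$ system in $\mathcal C(N,1/\sqrt N)$, with scalar fields, on which Algorithm 2.1 breaks down for $x^{(0)}=r$, whatever its parameters.*

*Proof.* Choose a smooth $\varphi$ supported in $(-\frac12,\frac12)$, with $\varphi(0)=0$, $\varphi'(0)=1$, and $|\varphi'|\le1$. Define

$$F_j(x)=x_j-\tfrac1N\varphi\big(\mathbf 1^T(x-\beta_j)\big),\qquad D(x)=x.$$

The numbers $\mathbf 1^T\beta_j$ are distinct integers. At most one row of $\Psi'(x)$ is therefore nonzero, and $\|\Psi'\|\le1/\sqrt N$.

Since $F_j(\beta_j)=0$, the sweep points from $r$ are the $\beta_j$. Thus $\mathcal F(r)=r$, $M=M_0$, and $\mathcal L=L_0$. It follows that $\mathcal F^T\mathcal J=N\mathbf 1^TM_0=0$, so no direction satisfies (2.9). □

Above the threshold, failure can occur on an open set. A spurious local minimizer alone does not prove this, because a long Newton step may leave its neighborhood. The next lemma excludes such steps. It uses the alignment of Newton directions with the null space near a singular point, which is familiar from Powell's example [14].

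**Lemma 3.4.** *Let Assumption 2.1 hold, and let $x^\circ\ne x^*$ be a strict local minimizer of $f$ such that*

$$f(x^\circ+h)>f(x^\circ)\quad\text{for all nonzero }h\in\ker\mathcal J(x^\circ).\tag{3.1}$$

*For each $\eta_{\max}<1$, there is an open neighborhood $\Omega$ of $x^\circ$, with $x^*\notin\overline\Omega$, that has the following property. If $x\in\Omega$, $d$ is admissible, $\lambda\in\mathbb R$, and $f(x-\lambda d)\le f(x)$, then $x-\lambda d\in\Omega$.*

*Proof.* Choose an open ball $B$ centered at $x^\circ$ such that $x^*\notin\overline B$ and $f>f(x^\circ)$ on $\overline B\setminus\{x^\circ\}$. Put $\Omega_k=\{x\in B:f(x)<f(x^\circ)+1/k\}$.

Suppose that no $\Omega_k$ has the stated property. Then there are $x_k\in\Omega_k$, admissible $d_k$, and points $x_k'=x_k-\lambda_kd_k\notin B$ with $f(x_k')\le f(x_k)$. We have $x_k\to x^\circ$, and the $x_k'$ are bounded.

Since $\nabla f(x_k)\to0$ and $\mathcal F(x^\circ)\ne0$, (2.9) forces $\|d_k\|\to\infty$. On the other hand, $\|\mathcal J(x_k)d_k\|\le2\|\mathcal F(x_k)\|$ is bounded. Every limit point of $d_k/\|d_k\|$ thus lies in $\ker\mathcal J(x^\circ)$. Along a subsequence, $x_k'\to x^\circ+h$, where $h$ is a nonzero element of this kernel and $f(x^\circ+h)\le f(x^\circ)$. This contradicts (3.1). □

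**Theorem 3.5.** *Let $1/\sqrt N<q<1$. There is a $C^\infty$ function $W$ on $\mathbb R^{2N}$ with $\|\nabla^2W-I\|\le q$ such that $F=\nabla W$, split into $N$ fields of dimension two, has a point $x^\circ$ satisfying the hypotheses of Lemma 3.4. Consequently, for each $\eta_{\max}<1$, Algorithm 2.1 fails to converge to $x^*$ from an open set of initial guesses. This remains true for any line search that does not increase $f$.*

*Proof.* Write $x=(a,b)$ with $a,b\in\mathbb R^N$, and let the $j$th field be $(a_j,b_j)$.

*Step 1: The function.* Let $\sqrt NS_j$ be the reflection that exchanges $e_j$ and $\mathbf 1/\sqrt N$. Then $S_j$ is symmetric, $\|S_j\|=1/\sqrt N$, and its $j$th row is $\mathbf 1^T/N$. For $0<\varepsilon<1$, put

$$Q_j(a,b)=\tfrac12a^TS_ja+\tfrac12b^TS_jb+\begin{cases}\varepsilon a_1b_2,&j=1,\\0,&j>1.\end{cases}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one near zero and vanishes outside $(-1,1)$. Define

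$$\chi_\varepsilon(z)=\chi\big((3\|z\|)^\varepsilon\big),\qquad g(x)=b_N\chi(2b_N)\frac{\|x\|^2}{1+\|x\|^2},\qquad y_j^\circ=(0,\beta_j),$$

and

$$W(x)=\tfrac12\|x\|^2-\sum_{j=1}^N(\chi_\varepsilon Q_j)(x-y_j^\circ)+\varepsilon g(x).$$

The terms in the sum are supported in disjoint balls of radius $1/3$. With $C$ independent of $\varepsilon$, we have

$$\|\nabla\chi_\varepsilon(z)\|\le C\varepsilon/\|z\|,\qquad \|\nabla^2\chi_\varepsilon(z)\|\le C\varepsilon/\|z\|^2,\qquad \|\nabla^2g\|\le C.$$

The product rule gives $\|\nabla^2W-I\|\le1/\sqrt N+O(\varepsilon)$. We fix $\varepsilon$ so that this is at most $q$.

Near $y_j^\circ$ with $j<N$, the function $g$ vanishes and $W$ is quadratic. Near $y_N^\circ=0$, $W$ is a quadratic plus $\varepsilon b_N\|x\|^2+O(\|x\|^5)$.

*Step 2: A stationary point.* We have $F(y_j^\circ)=y_j^\circ$, and the $j$th field of this vector is zero. Hence $x^*=0$, the sweep points from $x^\circ=(0,r)$ are the $y_j^\circ$, and $\mathcal F(x^\circ)=(0,r)$. In the ordering $(a,b)$, formula (2.3) gives

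$$M=\begin{bmatrix}M_0&-\varepsilon e_1e_2^T\\0&M_0\end{bmatrix},\qquad \mathcal L=\begin{bmatrix}L_0&0\\0&L_0\end{bmatrix}.$$

Here the entry $-\varepsilon$ couples field 1 to field 2, so it is absent from $\mathcal L$. With $w=(0,N\mathbf 1)$, we obtain $\mathcal F(x^\circ)=\mathcal L^Tw$ and $\nabla f(x^\circ)=M^Tw=0$.

If $M(a,b)=0$, then $b$ is a multiple of $\mathbf 1$ and $M_0a=\varepsilon b_2e_1$. Multiplying the last equation by $\mathbf 1^T$ gives $b_2=0$. Therefore $\ker\mathcal J(x^\circ)$ is spanned by $(\mathbf 1,0)$.

*Step 3: A strict local minimizer.* Differentiating (2.2) twice at $x^\circ$ in a direction $h$ gives

$$\mathcal L\,\mathcal F''[h,h]=\sum_{j=1}^NE_jF''(y_j^\circ)[h_j,h_j],\qquad h_j=h-P_j\mathcal Jh.$$

Only $j=N$ contributes. Since $\partial(b_N\|x\|^2)/\partial b_N=\|x\|^2+2b_N^2$, it follows that

$$h^T\nabla^2f(x^\circ)h=\|\mathcal Jh\|^2+w^T\mathcal L\,\mathcal F''[h,h]\ge\|\mathcal Jh\|^2+2N\varepsilon\|h-\mathcal Jh\|^2.$$

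The right side is positive for $h\ne0$.

*Step 4: Condition (3.1).* At a point $(a,\beta_j)$, only the $j$th term of the sum in $W$ can be active. Both $\chi_\varepsilon$ and $Q_j$ have zero derivative in $b_j$ at $(a,0)$. Thus, for every $a$,

$$\frac{\partial W}{\partial b_j}(a,\beta_j)=0\quad(j<N),\qquad \frac{\partial W}{\partial b_N}(a,0)=\frac{\varepsilon\|a\|^2}{1+\|a\|^2}.\tag{3.2}$$

Consider the sweep from $x=(t\mathbf 1,r)$ with $t\ne0$. In subproblem $j$, set $b_j=0$ and solve $\partial W/\partial a_j=0$ for $a_j$. By (3.2) and induction, this solves the subproblem for each $j<N$, and the $b$-part of $y_j$ is $\beta_j$.

For $j=N$, the same procedure gives a point $\tilde y=(\tilde a,0)$, whereas the actual sweep point $y_N$ has $b$-part $b^+e_N$ for some $b^+$. If $\tilde a=0$, then $y_N=0$ and $\|\mathcal F(x)\|=\|x\|>\|r\|$. If $\tilde a\ne0$, then $\tilde y\ne y_N$ by (3.2), and (2.1) yields

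$$-b^+\frac{\varepsilon\|\tilde a\|^2}{1+\|\tilde a\|^2}\ge(1-q)\|\tilde y-y_N\|^2>0.$$

Hence $b^+<0$ and $\|\mathcal F(x)\|\ge\|r-b^+e_N\|>\|r\|$. In both cases $f(x)>f(x^\circ)$. □

For strongly convex minimization, the critical condition number is therefore $(\sqrt N+1)/(\sqrt N-1)$. For two fields it equals $3+2\sqrt2$.

## 4. Global convergence with the approximate Jacobian

In this section $\mathcal B=\hat{\mathcal J}$. The first result does not rely on descent directions. It shows that the full step lands closer to the root, whatever the shape of $f$ along the way.

**Theorem 4.1.** *Let Assumption 2.1 hold with $q<1/(7+\frac3\pi\ln N)$, so that $s<1/3$. Choose the parameters so that*

$$\eta_{\max}<\frac{1-3s}{1+s},\qquad \alpha\le\frac{1-\gamma^2}4,\qquad\text{where }\ \gamma=\frac{2s+(1+s)\eta_{\max}}{1-s}<1.$$

*Then, from every initial guess, Algorithm 2.1 accepts $\lambda=1$ at every iteration, and*

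$$\|x^{(k)}-x^*\|\le2\gamma^k\|x^{(0)}-x^*\|.$$

*Proof.* Let $d$ be admissible at $x$, and write $\eta=\eta_{\max}$. By (2.8),

$$\|d-\mathcal F(x)\|\le\|d-\hat{\mathcal J}d\|+\|\hat{\mathcal J}d-\mathcal F(x)\|\le\big(s(1+\eta)+\eta\big)\|\mathcal F(x)\|.$$

Combining this with (2.7), we get

$$\|x-d-x^*\|\le\big(2s+(1+s)\eta\big)\|\mathcal F(x)\|.$$

Inequality (2.7) also implies

$$(1-s)\|\mathcal F(z)\|\le\|z-x^*\|\le(1+s)\|\mathcal F(z)\|\quad\text{for all }z.\tag{4.1}$$

Hence $\|\mathcal F(x-d)\|\le\gamma\|\mathcal F(x)\|$. By (2.9),

$$f(x-d)\le f(x)-\tfrac12(1-\gamma^2)\|\mathcal F(x)\|^2\le f(x)-\alpha\mathcal F(x)^T\hat{\mathcal J}d,$$

so the full step is accepted. The error estimate follows from (4.1), since $(1+s)/(1-s)<2$. □

The bound depends on neither the dimensions nor the stiffness of the fields. We next show that its leading constant is optimal.

**Theorem 4.2.** *Let $c>\pi/3$. For all sufficiently large $N$, there are a $C^\infty$ system in $\mathcal C(N,c/\ln N)$ with scalar fields, a nonempty open set $\Omega$, and $\eta_0\in(0,1)$ with the following property. If $x\in\Omega$ and $\|\mathcal F(x)-\hat{\mathcal J}(x)d\|\le\eta_0\|\mathcal F(x)\|$, then $f(x-\lambda d)$ is strictly increasing for $\lambda\in[0,1]$. In particular, Algorithm 2.1 breaks down at $x$ for every $\alpha$ if $d$ is chosen in this way.*

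*Proof.* We use a linear coupling whose sign is reversed by one of the last two fields.

*Step 1: Data independent of $N$.* Choose $\frac13<\mu<\mu'<\min\{\frac12,c/\pi\}$, and define $v_0>0$ by

$$v_0^2=\frac{3\mu-1}{2(1+\mu)^3}.$$

Let $\sigma$ be a smooth function with bounded derivative such that $\sup|\sigma|<\mu'$ and $\sigma(v)=\mu(2v/v_0-1)$ near $[0,v_0]$. Choose $\delta>0$ with $\sup|\sigma|+2\delta\sup|\sigma'|\le\mu'$.

Let $\psi$ be smooth, with $0\le\psi'\le1$, $\psi\le2\delta$, and $\psi(t)=t$ for $t\le\delta$. In any dimension, the map $\Pi(z)=\psi(\|z\|)z/\|z\|$ is the identity for $\|z\|\le\delta$. It satisfies $\|\Pi\|\le2\delta$ and $\|\Pi'\|\le1$.

*Step 2: The system.* Put $p=N-2$, $m=\lfloor p/\ln^4p\rfloor$, and $\epsilon=\sqrt{m/p}$. Define

$$h_k=\frac1{\pi k}\Big(1-\frac km\Big)\quad(1\le k\le m),\qquad \varrho=\sum_{k=1}^mh_k.$$

Then $\varrho\sim\frac1\pi\ln N$ and $\varrho\epsilon\to0$.

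Let $K$ be the strictly upper triangular $p\times p$ matrix with $K_{i,i+k}=h_k/\varrho$ for $1\le k\le m$, and zeros elsewhere. Its row and column sums are at most one, so $\|K\|\le1$. The Toeplitz matrix $H=\varrho(K-K^T)$ has symbol $2\mathrm i\sum_kh_k\sin kt$. This is a Fejér mean of the function $\mathrm i(\pi-t)/\pi$ on $(0,2\pi)$, so $\|H\|\le1$.

For $x=(u,v,w)\in\mathbb R^p\times\mathbb R\times\mathbb R$, with scalar fields in this order, define

$$F(x)=\Big(u-\frac{\sigma(v)}\varrho\Pi(Hu),\ v,\ w\Big),\qquad D(x)=x.$$

Then $\|\Psi'\|\le\mu'/\varrho\le c/\ln N$ for large $N$.

*Step 3: The preconditioned function.* We write $z\approx z'$ if $\|z-z'\|\le C\epsilon$, where $C$ is independent of $N$ and of the parameters $i,t,\nu,\lambda$ below. Let $e=\mathbf 1/\sqrt p$. Then

$$Ke\approx e,\qquad K^Te\approx e,\qquad (K-K^T)P_ie\approx0\quad(0\le i\le p).\tag{4.2}$$

Indeed, in each case the two sides differ in at most $3m$ entries, and by at most $1/\sqrt p$ in each.

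For $|\nu|\le\frac12$, put

$$A_\nu=I-\nu(K-K^T),\qquad L_\nu=I+\nu K^T,\qquad C_\nu=L_\nu^{-1}A_\nu=I-\nu L_\nu^{-1}K.$$

We have $\|A_\nu^{-1}\|\le1$, because $K-K^T$ is skew-symmetric, and $\|L_\nu^{-1}\|\le2$. Hence (4.2) gives

$$A_\nu^{-1}e\approx e,\qquad L_\nu^{\pm1}e\approx(1+\nu)^{\pm1}e,\qquad C_\nu e\approx\frac e{1+\nu}.$$

Suppose that $u\approx te$ with $|t|\le1$, and that $v\in[0,v_0]$. The sweep points of the linear system $A_{\sigma(v)}$ are $u-P_iC_{\sigma(v)}u$. By (4.2), their images under $H$ have norm $O(\varrho\epsilon)$, which is less than $\delta$ for large $N$. Since $\Pi$ is the identity on these images, the linear sweep also solves the first $p$ subproblems of $F$. Thus, at and near such points,

$$\mathcal F(u,v,w)=(C_{\sigma(v)}u,\ v,\ w).\tag{4.3}$$

*Step 4: The direction.* Take $x^\circ=(e,v_0,0)$. Then $\bar x=(\bar u,0,0)$ with $\bar u=e-C_\mu e$, and $\|H\bar u\|<\delta$. Since $\sigma(0)=-\mu$,

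$$J(\bar x)=\begin{bmatrix}A_{-\mu}&-\sigma'(0)(K-K^T)\bar u&0\\0&1&0\\0&0&1\end{bmatrix},\qquad L(\bar x)=\operatorname{diag}(L_{-\mu},1,1).$$

Here $(K-K^T)\bar u\approx0$. The solution of $\hat{\mathcal J}(x^\circ)d^\circ=\mathcal F(x^\circ)$ is therefore $d^\circ=(d_u,v_0,0)$, where

$$d_u\approx A_{-\mu}^{-1}L_{-\mu}C_\mu e\approx\frac{1-\mu}{1+\mu}\,e.$$

*Step 5: The merit function.* Along $x^\circ-\lambda d^\circ$, $0\le\lambda\le1$, we have $v=(1-\lambda)v_0$, $u\approx te$, and $\sigma(v)=\nu$, where

$$t=1-\lambda\frac{1-\mu}{1+\mu},\qquad \nu=\mu(1-2\lambda).$$

Thus (4.3) applies. Put $\phi(\lambda)=t/(1+\nu)$. Using $\partial_\nu C_\nu=-L_\nu^{-2}K$, we find

$$C_\nu u\approx\phi e,\qquad \frac d{d\lambda}(C_\nu u)=2\mu L_\nu^{-2}Ku-C_\nu d_u\approx\phi'e.$$

A direct calculation gives $\phi'=(3\mu-1)/(1+\nu)^2>0$, and so $\phi\ge\phi(0)=1/(1+\mu)$. Consequently,

$$\frac d{d\lambda}f(x^\circ-\lambda d^\circ)=\phi\phi'-(1-\lambda)v_0^2+O(\epsilon)\ge v_0^2-O(\epsilon)>0$$

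on $[0,1]$ for large $N$.

By compactness, the derivative remains positive for all $(x,d)$ near $(x^\circ,d^\circ)$. Since $\mathcal F$ and $\hat{\mathcal J}^{-1}$ are continuous, this includes all pairs in the statement once $\Omega$ and $\eta_0$ are small enough. By (2.9), step 3 of the algorithm then never terminates. □

We can now compare the two algorithms.

**Corollary 4.3.** *The relations (1.2) hold. Moreover, for every $N\ge140$ there is a smooth strongly convex problem with $N$ fields on which Algorithm 2.1 converges globally with $\hat{\mathcal J}$ and the parameters of Theorem 4.1, but fails on an open set of initial guesses with $\mathcal J$.*

*Proof.* Theorem 3.1 and Proposition 3.3 give $q_N=1/\sqrt N$. Theorem 4.1 gives the lower bound on $\hat q_N$. The exact solution of the linear system in step 2 is admissible for every $\eta_{\max}$, so Theorem 4.2 gives $\limsup\hat q_N\ln N\le\pi/3$.

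For $N\ge140$ we have $\sqrt N>7+\frac3\pi\ln N$. Apply Theorems 3.5 and 4.1 with $q$ between the reciprocals of these two numbers. □

Theorem 4.1 is conservative for small $N$. For two fields, a descent argument gives a bound close to $q_2\approx0.707$.

**Proposition 4.4.** *We have $\hat q_2\ge(\sqrt2-1)^{1/2}>0.643$.*

*Proof.* Let $q^2<\sqrt2-1$, so that $\rho=q^2/(1-q^2)<1/\sqrt2$. Let $X=-J_{11}^{-1}J_{12}$ at $y_1$, and let $Y$ and $\hat Y$ be $-J_{22}^{-1}J_{21}$ at $y_2$ and $y_1$, respectively. By (2.3) and (2.4),

$$\mathcal Jh=(h_1-Xh_2,\ h_2-YXh_2),\qquad \hat{\mathcal J}h=(h_1-Xh_2,\ h_2-\hat YXh_2).$$

If $h_1=Xh_2$, then $\|h_1\|\le q\|h\|$, as in Theorem 3.1. Thus $\|X\|\le\sqrt\rho$, and the same bound holds for $Y$ and $\hat Y$.

For a unit vector $z$ and $\|a\|,\|b\|\le\rho$, put $t=\|a+b\|/2$. Then

$$(z-a)^T(z-b)\ge1-2t+2t^2-\rho^2\ge\tfrac12-\rho^2.$$

It follows that $(\hat{\mathcal J}h)^T\mathcal Jh\ge c_0\|\hat{\mathcal J}h\|^2$ with $c_0=(\frac12-\rho^2)/4>0$. Also $\|\mathcal Jh\|\le6\|\hat{\mathcal J}h\|$, because $(1+\rho)/(1-\rho)<6$. For admissible $d$, we obtain

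$$\mathcal F^T\mathcal Jd-\alpha\mathcal F^T\hat{\mathcal J}d\ge\big(c_0(1-\eta_{\max})^2-12\eta_{\max}-2\alpha\big)\|\mathcal F\|^2.$$

Lemma 2.4 applies when $\alpha$ and $\eta_{\max}$ are small enough. □

## 5. Conclusion

For strongly monotone fields with Lipschitz coupling and exact subproblem solves, global convergence of MSPIN can be guaranteed in terms of the coupling strength alone. The threshold is exactly $1/\sqrt N$ with the exact Jacobian. It is asymptotic to $\pi/(3\ln N)$ with the approximate Jacobian. When many fields interact, evaluating all rows of the Jacobian at one point therefore enlarges the range of guaranteed convergence.

These are worst-case results, and they do not predict which version is faster on a given problem. We have not determined $\hat q_N$ for any fixed $N$, nor whether $\hat q_2$ is above or below $q_2$. The system in Theorem 4.2 is not a gradient, so the threshold for the approximate Jacobian may be larger for convex minimization.

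## Appendix A. An example

The threshold of section 3 is attained by the system

$$F_1(x)=x_1-\mu\cos(x_1+x_2),\qquad F_2(x)=x_2-\mu\sin(x_1+x_2),$$

where $0<\mu<1/\sqrt2$. It belongs to $\mathcal C(2,\sqrt2\mu)$, so unpreconditioned INB converges globally. By Theorem 3.1, MSPIN with the exact Jacobian converges globally if $\mu<1/2$.

The preconditioned function is $\mathcal F(x)=(x_1-\xi(x_2),\,T(x_2))$, where $T(x_2)=x_2-\nu(x_2)$ and

$$\xi=\mu\cos(\xi+x_2),\qquad \nu=\mu\sin(\xi+\nu).$$

At $x_2=-\pi/2$ we have $\xi=\nu=0$, and implicit differentiation gives

$$T(-\pi/2)=-\frac\pi2,\qquad T'(-\pi/2)=1-\Big(\frac\mu{1-\mu}\Big)^2.$$

If $\mu=1/2$, then $\mathcal F^T\mathcal J=0$ at $(0,-\pi/2)$, and the algorithm breaks down there.

If $\mu>1/2$, then $T'(-\pi/2)<0$. Since $|\nu|\le\mu$, the function $T$ is negative on $(-\infty,-\pi/2]$ and tends to $-\infty$ at the left end. It therefore has a negative local maximum at some $t^\circ<-\pi/2$. The point $(\xi(t^\circ),t^\circ)$ is a local minimizer of $f$ that is not a root.
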